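# How Many Cuts Does a Monotone Linear Relaxation of the Sum of Linear Ratios Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods for the sum of linear ratios problem (SLRP) often replace the objective on a box by one affine underestimator, without new variables. The resulting bound can drop when the box shrinks. We ask how many affine underestimators (cuts) are needed to exclude this. The cuts may depend only on the objective and the box, and their error on small boxes may be τ times the error bound of convex separation, which uses one cut. For every fixed τ ≥ 9, the worst-case answer in n variables is $2^{\Theta(n)}$. The lower bound holds for convex instances on which n new variables and $O(n^{3/2})$ inequalities would suffice. For cuts that are affine in the numerators and denominators, we give convex instances on which the trade-off between τ and the number of cuts is determined up to logarithmic factors.

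## 1. Introduction

We study lower bounds for the problem

$$
\text{(SLRP)}\qquad \min\ f(x)=\sum_{i=1}^p\gamma_i\frac{g_i(x)}{h_i(x)}\quad\text{s.t.}\quad Ax\le b,\ x\in X^0 .
$$

Here $X^0\subset\mathbb R^n$ is a box, the $\gamma_i$ are real, and $g_i,h_i$ are affine and positive on $X^0$.

Wang and Zhang [1] use convex separation and a linearization of the logarithm to assign one affine underestimator of $f$ to each box. One attraction of their relaxation is that it adds no variables. Relaxations from affine arithmetic [2] share this property, unlike the lifted formulations in [3]. The convergence proof in [1] treats the successive lower bounds as nondecreasing. Example 1 below shows that they can decrease.

This does no harm to convergence, since a node can inherit its parent's bound. It does raise a question about the relaxation itself. *If the bound is computed from the current box alone and without new variables, how many cuts make it both monotone and accurate?*

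Monotonicity under inclusion is a classical requirement in interval analysis. It is known for mean value forms [4], Bernstein extensions [5] and McCormick relaxations [6]. The closest negative results that we know are of three kinds.

- Boland et al. [7] used random sign matrices to show that the McCormick relaxation of a bilinear function can lose a factor of order $\sqrt n$. This concerns one particular relaxation.
- Lower bounds on extended formulations, such as [8], concern linear programs that must serve many objectives. Our cuts may be tailored to a single objective at any computational cost.
- Bubeck et al. [9] found the best memoryless way to follow nested convex bodies with a point. We borrow their device of averaging over translations, which they adapt from [10].

As far as we know, the number of cuts that monotonicity requires has not been studied. Let τ be the permitted loss of accuracy relative to convex separation, as defined in Section 2. Our results are as follows.

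1. For τ ≥ 9, every instance has a monotone relaxation with $\exp(O(n\ln\tau/\tau^2))$ cuts (Theorem 1).
2. For τ ≥ 1, some convex instance with $p=n$ requires $\exp\lfloor c\,n/(\tau^8\ln 2\tau)\rfloor$ cuts, where $c>0$ is absolute (Theorem 2).
3. If the cuts are linear combinations of $1,g_i,h_i$, as in [1], some convex instance with $n=2p$ requires $p^{-1}\exp(c\,p/\tau^2)$ cuts. Theorem 1 nearly matches this (Theorem 3).

Section 2 gives the definitions and the construction. Section 3 proves the lower bounds. Section 4 contains two examples, and Section 5 concludes.

## 2. Monotone Linear Relaxation of SLRP

### 2.1. Rules and Their Price

For $r>0$, write $X(c,r)=[c-r,c+r]$ and $\rho(X)=\max_j r_j$. A *rule* assigns to each box $X\subseteq X^0$ a function $u_X$ with $u_X\le f$ on $X$. No regularity in $X$ is assumed. The rule has *$m$ cuts* if each $u_X$ is a maximum of at most $m$ affine functions. It is *monotone* if

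$$
X'\subseteq X\quad\Longrightarrow\quad u_{X'}\ge u_X\ \text{ on }X'. \tag{1}
$$

Condition (1) holds exactly when the bound $\min\{u_X(x):x\in X,\ Ax\le b\}$ never decreases as $X$ shrinks, whatever $A$ and $b$ are. For the converse direction, let the constraints define a single point.

Let $\lambda=\max_{X^0}\|\nabla^2f\|_2$, and assume $\lambda>0$. Apply convex separation directly to $f$, as in the αBB method [11]. That is, take the tangent of $f+\frac\lambda2\|x\|_2^2$ at $c$ and subtract the secant of $\frac\lambda2\|x\|_2^2$. This gives the single cut

$$
f(c)+\nabla f(c)^T(x-c)-\tfrac\lambda2\|r\|_2^2, \tag{2}
$$

whose error is at most $\lambda n\rho(X)^2$. We therefore define the *price* of a rule as

$$
\limsup_{\rho(X)\to0}\ \frac{\max_X(f-u_X)}{\lambda n\rho(X)^2}.
$$

Without monotonicity, one cut achieves price at most 1.

An *outcome cut* is a linear combination of $1,g_1,h_1,\dots,g_p,h_p$. The cut (2) and the cut of [1] are outcome cuts.

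### 2.2. A Monotone Rule

We take tangents at the points of a coarse lattice attached to the center of the box, and penalize them by their $\ell_1$ distance from the center.

**Theorem 1.** *For every instance and every $t\ge1$, there is a monotone rule of price at most $9t$ with at most $(3et^2)^{n/t^2}$ cuts. For $t>\sqrt n$ it has one cut. If $f$ is convex near $X^0$, the cuts can be taken to be outcome cuts.*

*Proof.* Put $F=f+\mu\|x\|_2^2$, where $\mu=0$ if $f$ is convex near $X^0$ and $\mu=\lambda$ otherwise. Then $F$ is convex near $X^0$, and $\nabla^2F\preceq3\lambda I$ on $X^0$. Let $T_y$ be the tangent of $F$ at $y$.

For $X=X(c,r)$, put $\rho=\rho(X)$, $s=t\rho$ and $K=n/t^2$. Define

$$
\begin{aligned}
u_X(x)={}&\max_{k\in\mathbb Z^n,\ \|k\|_1\le K+1}\big[T_{c+sk}(x)-2\lambda s^2\|k\|_1\big]\\
&-4\lambda t\rho\sum_jr_j-2\lambda n\rho^2-\mu\sum_j(2c_jx_j-c_j^2+r_j^2).
\end{aligned}
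$$

Fix $x\in X$ and put $B(y)=F(x)-T_y(x)$. Then $\partial_j^2B(y)=\partial_j^2F(y)+O(\|y-x\|_2)$. Hence there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, we have $B\ge0$ and $\partial_j^2B\le4\lambda$ on the convex hull of the points $c+sk$.

We use the formula only for $\rho\le\rho_0$. For larger boxes, let $u_X$ be one fixed constant lying below $f$ and below all the functions just defined. It remains to treat $\rho\le\rho_0$.

Put $E_k=B(c+sk)+2\lambda s^2\|k\|_1$ and $E=\min_kE_k$. With $X=[\underline x,\bar x]$,

$$
f(x)-u_X(x)=E+4\lambda t\rho\sum_jr_j+2\lambda n\rho^2+\mu\sum_j(x_j-\underline x_j)(\bar x_j-x_j). \tag{3}
$$

Since $0\le E\le B(c)\le2\lambda n\rho^2$, this lies between $0$ and $9t\lambda n\rho^2$.

The same inequality shows that every minimizing $k$ has $\|k\|_1\le K$. The number of such $k$ is at most

$$\binom{2n+\lfloor K\rfloor}{\lfloor K\rfloor}\le(3en/K)^K,$$

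and it is one if $K<1$. When $\mu=0$, each cut is a lowered tangent of $f$, hence an outcome cut.

To prove (1), let $k$ be minimizing. Its neighbors $k\pm e_j$ belong to the index set, so

$$0\le E_{k\pm e_j}-E_k\le\pm s\,\partial_jB(c+sk)+4\lambda s^2.$$

Thus $\|\nabla B(c+sk)\|_\infty\le4\lambda t\rho$.

Now let $x\in X'\subseteq X$, and move the endpoints linearly from $X'$ to $X$. Along this path $|\dot c_j|\le\dot r_j$ and $\dot\rho\ge0$. The function $E$ is Lipschitz along the path, and almost everywhere its derivative is that of a minimizing $E_k$. Therefore

$$
\dot E\ge-4\lambda t\rho\Big(\sum_j\dot r_j+tK\dot\rho\Big)=-4\lambda t\rho\sum_j\dot r_j-4\lambda n\rho\dot\rho .
$$

The second and third terms of (3) grow at least this fast, and the last term is nondecreasing. So (3) is nondecreasing along the path, which proves (1). ∎

## 3. Lower Bounds on the Number of Cuts

All our instances have the form

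$$
f(x)=\sum_{i=1}^p\frac{\gamma_i}{1+\omega_i^Tx},\qquad \gamma_i>0,\quad 1\le\|\omega_i\|_2\le\sqrt2,\quad p\le n, \tag{4}
$$

where $X^0\subseteq[-\frac12,\frac12]^n$ is centered at $0$ and $|\omega_i^Tx|\le\frac12$ on $X^0$. They are convex near $X^0$. Put $q(x)=\frac12x^T\nabla^2f(0)x$.

### 3.1. Rescaling and Averaging

**Lemma 1.** *Suppose that (4) has a monotone rule with $m$ cuts and price at most τ. Let $G>\tau\lambda n$, and let $\mathcal C\subset\mathbb R^n$ be finite. Then there are functions $v_{c,r}$, for $c\in\mathcal C$ and $0<r\le\mathbf1$, each a maximum of at most $m$ affine functions, such that*

$$
0\le q-v_{c,r}\le G\quad\text{on }[-r,r], \tag{5}
$$

*and, whenever $|c'-c|\le r-r'$ coordinatewise and $x\in[-r',r']$,*

$$
(q-v_{c',r'})(x)\le(q-v_{c,r})(x+c'-c). \tag{6}
$$

*If $f$ and all cuts depend only on $Wx$ for a matrix $W$, so do the cuts of $v_{c,r}$.*

*Proof.* Transform a function $\psi$ into $t^{-2}[\psi(tx)-f(0)-t\nabla f(0)^Tx]$. As $t\to0$, the transform of $f$ tends to $q$ uniformly on bounded sets.

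Let $\tilde u_{c,r}$ be the transform of $u_{X(tc,tr)}$, lowered by $(G-\tau\lambda n)/2$. For small $t$ we have $0\le q-\tilde u_{c,r}\le G$ on $X(c,r)$, and these functions satisfy (1). Put

$$v_{c,r}(x)=\tilde u_{c,r}(c+x)-q(c)-\nabla q(c)^Tx.$$

Then $(q-v_{c,r})(x)=(q-\tilde u_{c,r})(c+x)$, and all the claims follow. ∎

A bar will denote the average over centers $c$ in a cubical grid with $J$ points per side. We take $\mathcal C$ large enough to contain the required shifts of this grid. If a quantity is bounded independently of $c$ and $J$, shifting $c$ by a bounded grid vector changes its average by $O(1/J)$.

### 3.2. Arbitrary Cuts

We shrink the box one block of coordinates at a time. At each step we test (6) on a correlated random point. The quadratic $q$ detects the correlation, but a maximum of few affine functions does not. The distribution is modeled on the forrelation distribution of Aaronson and of Raz and Tal [12, 13].

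Let $\phi(s)=2\Pr(N(0,1)\le s)-1$, applied to vectors coordinatewise. It maps a standard normal variable to a uniform variable on $[-1,1]$. Direct calculation gives $0\le\phi'\le1$ and $|s\phi'(s)-\phi''(s)|\le1$. For jointly normal standard variables with correlation $\varrho$, the classical arcsine formula gives

$$
\mathbb E\,\phi(\xi_1)\phi(\xi_2)=\tfrac2\pi\arcsin(\varrho/2). \tag{7}
$$

The next lemma adapts the smoothing and interpolation method of Chatterjee [14].

**Lemma 2.** *Let ξ be a centered Gaussian vector with covariance $I+\Delta$, where Δ has zero diagonal. Suppose that $0<\theta\le\frac12$, $K>0$ and*

$$
|w^T\Delta w|\le\theta\big(\|w\|_2^2+\|w\|_1^2/K\big)\quad\text{for all }w. \tag{8}
$$

*Let $v(z)=\max_{i\le m}(b_i+a_i^Tz)$, where $\|a_i\|_1\le M$ and $\ln m\le\theta K$. If $U$ has independent coordinates uniform on $[-1,1]$, then*

$$|\mathbb Ev(\phi(\xi))-\mathbb Ev(U)|\le4\theta M.$$

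*Proof.* Put $\beta=K/M$ and $V=\beta^{-1}\ln\sum_i e^{\beta(b_i+a_i^Tz)}$. Then $0\le V-v\le\theta M$ and $\|\nabla V\|_1\le M$. For probability weights $\pi_i$ depending on $z$,

$$\nabla^2V=\frac\beta2\sum_{i,k}\pi_i\pi_k(a_i-a_k)(a_i-a_k)^T.$$

For $0\le t\le1$, let $\zeta$ be centered Gaussian with covariance $I+t\Delta$. Put $D=\operatorname{diag}\phi'(\zeta)$ and

$$
P_0=\mathbb E\operatorname{tr}(D\nabla^2V D),\qquad P_1=\mathbb E\operatorname{tr}(\Delta D\nabla^2VD),
$$

with the derivatives of $V$ evaluated at $\phi(\zeta)$. Since Δ has zero diagonal, Gaussian interpolation gives $\frac{d}{dt}\mathbb EV(\phi(\zeta))=P_1/2$.

Applying (8) to the vectors $D(a_i-a_k)$ yields

$$|P_1|\le\theta P_0+2\theta\beta M^2/K=\theta P_0+2\theta M.$$

Gaussian integration by parts yields

$$
P_0+tP_1=\mathbb E\sum_j\big(\zeta_j\phi'(\zeta_j)-\phi''(\zeta_j)\big)\partial_jV\le M .
$$

Hence $|P_1|\le\theta(3M+|P_1|)$, so $|P_1|\le6\theta M$. Integrate over $t$ and add the smoothing error $\theta M$. ∎

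Matrices satisfying (8) come from the standard proof of the restricted isometry property [15]. The concentration, net and norm estimates used below can be found in [16, Chapters 2 and 4].

**Lemma 3.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $L\ge2$ and $d$ be integers with $K=\lfloor c_0d/(L^2\ln L)\rfloor\ge1$, and put $N=Ld$. Then there is $H\in\{\pm1\}^{N\times N}$ with $\|H\|_2\le C_0\sqrt N$ such that, for each of its $L$ consecutive blocks $H_l$ of $d$ rows, the matrix*

$$\Delta_l=B_l^TB_l-I,\qquad B_l=[\,I_d,\ -H_l/\sqrt d\,],$$

*has zero diagonal and satisfies (8) with $\theta=1/L$.*

*Proof.* The columns of $B_l$ are unit vectors, so the diagonal vanishes. Choose the entries of $H$ independently and uniformly. For a fixed unit vector $w=(w',w'')$,

$$
w^T\Delta_lw=-2w'^TH_lw''/\sqrt d+\big(\|H_lw''\|_2^2/d-\|w''\|_2^2\big).
$$

By the inequalities of Hoeffding and Bernstein, its modulus exceeds $1/(4L)$ with probability at most $4e^{-c_1d/L^2}$, where $c_1>0$ is absolute.

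For each set of $2K$ coordinates, take a $\frac14$-net of the corresponding unit sphere with at most $9^{2K}$ points. Over all blocks this gives at most $L(9eN/K)^{2K}$ events. Since $N/K\le2L^3\ln L/c_0$, the logarithm of this number is $O(c_0\ln(1/c_0)\,d/L^2)$. Also $d/L^2\ge\ln2/c_0$.

For small $c_0$, with probability above $\frac12$ none of these events occurs. In that case every principal submatrix of $\Delta_l$ of order $2K$ has norm at most $1/(2L)$. For suitable $C_0$, the bound $\|H\|_2\le C_0\sqrt N$ also holds with probability above $\frac12$. Fix $H$ with both properties.

Split an arbitrary $w$ into groups $w_1,w_2,\dots$ of $K$ coordinates in order of decreasing magnitude. Then $\|w_{i+1}\|_2\le\|w_i\|_1/\sqrt K$, so

$$
|w^T\Delta_lw|\le\frac1{2L}\Big(\sum_i\|w_i\|_2\Big)^2\le\frac1{2L}\Big(\|w\|_2+\frac{\|w\|_1}{\sqrt K}\Big)^2 .
$$

This implies (8). ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\tau\ge1$, some instance (4) with $p=n$ has the following property. Every monotone rule with $m$ cuts and price at most τ satisfies*

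$$
\ln m\ge\Big\lfloor\frac{c\,n}{\tau^8\ln(2\tau)}\Big\rfloor .
$$

*Proof.* We may assume that the right side is at least 1. Put $L=\lceil(2\cdot10^5C_0\tau)^2\rceil$, $d=\lfloor n/(2L)\rfloor$ and $N=Ld$. If $c$ is small enough, then $n\le4N$, the integer $K$ of Lemma 3 is positive, and $K/L\ge cn/(\tau^8\ln2\tau)$. It therefore suffices to refute $\ln m\le K/L$.

**Step 1: the instance.** Split $x$ into $x'\in\mathbb R^N$, $x''\in\mathbb R^N$ and any remaining coordinates. Split $x'$ into $L$ blocks of size $d$. With $H$ from Lemma 3, let

$$q(x)=x'^THx''+\|H\|_2\|x\|_2^2 .$$

The Hessian of $q$ has eigenvalues in $[\|H\|_2,3\|H\|_2]$. Write it as $\sum_i2\gamma_i\omega_i\omega_i^T$ with orthonormal $\omega_i$, and define $f$ by (4) on the cube of radius $1/(2\sqrt n)$. Since $(1+\omega_i^Tx)^{-3}\le8$, we have $\lambda\le24\|H\|_2$. Apply Lemma 1 with

$$G=2\tau\lambda n\le192\,C_0\tau N^{3/2}. \tag{9}$$

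Note that $0\le q\le G$ on $[-1,1]^n$.

**Step 2: the potential.** For $0\le l\le L$, let $r^l$ equal $\frac12$ on the first $l$ blocks and $1$ elsewhere. In each $v_{c,r^l}$, discard the cuts that are active nowhere on $[-\frac14,\frac14]^n$.

A remaining cut is at least $-G$ somewhere on that cube, and it is at most $G$ on $[-\frac12,\frac12]^n$. Its slope $a$ therefore satisfies $\|a\|_1/4\le2G$. So Lemma 2 applies to $z\mapsto v_{c,r^l}(z/4)$ with $M=2G$ and $\theta=1/L$, giving an error of at most $8G/L$.

Average over a grid of mesh η, and put $\mathcal E_l=q-\bar v_{r^l}$. Let $U^l$ vanish on the first $l$ blocks and have independent uniform coordinates on $[-1,1]$ elsewhere. By (5),

$$\Phi_l=\mathbb E\,\mathcal E_l(U^l/4)\in[0,G].$$

**Step 3: shrinking one block.** Fix $l\ge1$. On block $l$ together with the $x''$ coordinates, let ξ be centered Gaussian with covariance $B_l^TB_l$. Give ξ independent standard normal coordinates elsewhere.

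Let $Z$ be $\phi(\xi)$ with the first $l-1$ blocks set to zero. Let $Z^0$ be $Z$ with block $l$ also set to zero.

Apply (6) with $r=r^{l-1}$, $r'=r^l$ and $x=Z^0/4$, taking $c'-c$ to be $(Z-Z^0)/4$ rounded toward zero to the grid. On $[-\frac14,\frac14]^n$, all functions involved are bounded and Lipschitz, uniformly in $J$ and η. Averaging gives

$$
\mathbb E\,\mathcal E_l(Z^0/4)\le\mathbb E\,\mathcal E_{l-1}(Z/4)+o(1), \tag{10}
$$

where first $J\to\infty$ and then $\eta\to0$.

The coordinates of $Z$ and $U^{l-1}$ have the same marginal laws, as do those of $Z^0$ and $U^l$. The blocks after block $l$ are centered and independent of $Z''$. Hence $\mathbb Eq(Z^0)=\mathbb Eq(U^l)$. By (7),

$$
\mathbb Eq(Z)-\mathbb Eq(U^{l-1})=-dN\,\frac2\pi\arcsin\frac1{2\sqrt d}\le-\frac{N\sqrt d}{\pi}.
$$

Condition (8) is preserved when coordinates are deleted or independent ones are added. So Lemma 2 applies to the terms $\bar v$ on both sides of (10), and

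$$
\Phi_l\le\Phi_{l-1}-\frac{N\sqrt d}{16\pi}+\frac{16G}{L}+o(1).
$$

**Step 4: summation.** Summing over $l$ and passing to the limit gives $\sqrt L\,N^{3/2}/(16\pi)\le17G$. By (9), $\sqrt L<2\cdot10^5C_0\tau$. This contradicts the choice of $L$. ∎

### 3.3. Outcome Cuts

For outcome cuts the exponent 8 can be replaced by 2. The reason is that an inequality between two maxima of few affine functions on a Euclidean ball remains almost true at random points far outside the ball.

We use Kashin's theorem [17] in the following form. There is an absolute $\delta\in(0,\frac18]$ such that, for every $p$, some orthogonal $p\times p$ matrix $O$ satisfies

$$
\|a\|_1+\|O^Ta\|_1\ge8\delta\sqrt p\,\|a\|_2\quad\text{for all }a. \tag{11}
$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $p\ge2$, some instance (4) with $n=2p$ has the following properties.*

*(i) For $\tau\ge1$, every monotone rule with $m$ outcome cuts and price at most τ satisfies $\ln(mp)\ge c\,p/\tau^2$.*

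*(ii) For $\tau\ge9$, there is such a rule with $\ln m\le Cp\ln\tau/\tau^2$.*

*Proof.* Let $W=[I,O]$ and $f(x)=\frac12\sum_i(1+(Wx)_i)^{-1}$ on the cube of radius $1/(4\sqrt p)$. Then $\lambda\le16$ and $q=\frac12\|y\|_2^2$, where $y=Wx$. The outcome cuts are the affine functions of $y$. Part (ii) follows from Theorem 1.

For (i), put

$$G=33\tau p,\qquad R=\delta\sqrt p,\qquad \vartheta=\sqrt{2\ln(mp)},\qquad\sigma=R/\vartheta .$$

We may assume $\vartheta\le\sqrt p$, since otherwise (i) holds.

**Step 1: the boxes.** For $c\in\delta\mathbb Z^p$ and $S\subseteq\{1,\dots,p\}$, consider the box with center $(c,0)$, radius $1-\delta$ on $S$, and radius $1$ elsewhere. Let $v_{c,S}(y)$ be the function given by Lemma 1. By (11), $W[-\frac12,\frac12]^n$ contains the ball $\|y\|_2\le4R$. On this ball (5) holds and $q\le G$.

Discard the cuts that are active nowhere on $\|y\|_2\le2R$. A remaining cut is at least $-G$ somewhere on this smaller ball and at most $G$ on the larger one. So its slope has norm at most $G/R$, and its values on the smaller ball lie in $[-5G,G]$. From now on, $v_{c,S}$ denotes the maximum of the remaining cuts on all of $\mathbb R^p$.

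Let $w$ be uniform on $[-\delta,\delta]^p$, and let $z$ be an independent uniform sign vector. Put

$$\Psi(S)=\mathbb E\,\bar v_S(w+\sigma z).$$

We use Jensen's inequality and the standard bound

$$
\mathbb E\max_{i\le m}a_i^Tz\le\sqrt{2\ln m}\,\max_i\|a_i\|_2 . \tag{12}
$$

They give $v_{c,S}(w)\le\mathbb E_zv_{c,S}(w+\sigma z)\le v_{c,S}(w)+G$. Hence $-G\le\Psi(S)\le2G$.

**Step 2: extending monotonicity.** Let $j\notin S$, and let $w^{(j)}$ be $w$ with coordinate $j$ set to zero. By (6), the functions

$$
D^\pm(y)=v_{c,S\cup j}(y)-\big[v_{c\pm\delta e_j,S}(y\mp\delta e_j)\pm\delta y_j-\delta^2/2\big]
$$

are nonnegative on the ball of radius $R$ about $w^{(j)}$. Both arguments have norm at most $2R$ there, so the discarded cuts do not matter.

Let $\ell_i$ be the affine pieces of the bracket. By the minimax theorem, each $\ell_i$ is dominated on this ball by a convex combination $\ell_i'$ of cuts of $v_{c,S\cup j}$. On all of $\mathbb R^p$ we have $D^\pm\ge\min_i(\ell_i'-\ell_i)$.

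At $Y=w^{(j)}+\sigma z$,

$$(\ell_i'-\ell_i)(Y)=b_i(1+a_i^Tz/\vartheta),\qquad 0\le b_i\le7G,\quad\|a_i\|_2\le1,$$

where $a_i$ and $b_i$ do not depend on $z$. By Hoeffding's inequality, the expected negative part of $D^\pm(Y)$ is at most

$$
\frac{7Gm}{\vartheta}\int_\vartheta^\infty e^{-s^2/2}\,ds\le\frac{7G}{p}.
$$

Consequently,

$$
\mathbb E\Big[\frac{1+z_j}2D^+(Y)+\frac{1-z_j}2D^-(Y)\Big]\ge-\frac{14G}p. \tag{13}
$$

**Step 3: shrinking one coordinate.** Average (13) over $c$. Up to $O(1/J)$, its left side becomes

$$
\begin{aligned}
&\mathbb E\,\bar v_{S\cup j}(Y)-\tfrac12\mathbb E\big[\bar v_S(Y+\delta e_j)+\bar v_S(Y-\delta e_j)\big]\\
&\qquad+\tfrac12\mathbb E\,z_j\big[\bar v_S(Y+\delta e_j)-\bar v_S(Y-\delta e_j)\big]-\delta\sigma+\delta^2/2 .
\end{aligned}
$$

By convexity in coordinate $j$, the first line is at most $\Psi(S\cup j)-\Psi(S)$.

The next term equals $\delta\,\mathbb E[z_j\partial_j\bar v_S(w+\sigma z)]$. By (12), its sum over $j\notin S$ is at most $\delta\vartheta G/R\le G$. If $|S|\le p/2$, it is therefore at most $2G/p$ for some $j\notin S$. Since $\delta^2/2\le G/p$, this $j$ satisfies

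$$\Psi(S\cup j)-\Psi(S)\ge\delta\sigma-17G/p-O(1/J).$$

**Step 4: summation.** Starting from $S=\emptyset$, we can make more than $p/2$ such steps, while Ψ increases by at most $3G$ in total. Letting $J\to\infty$ gives $\delta\sigma\le23G/p=759\tau$. Thus $\vartheta\ge\delta^2\sqrt p/(759\tau)$, which proves (i). ∎

## 4. Examples

**Example 1** (the bound of [1] can decrease). Consider

$$
\min\ \frac1{x_1+x_2}+\frac1{x_1+x_2}\quad\text{s.t.}\quad x_1+x_2\le1.01,\quad x\in[0.49,0.51]^2 .
$$

Suppose that $h=x_1+x_2$ ranges over $[a,b]$ on a box. Put $y_0=-\frac12\ln(ab)$ and $\kappa=\ln(b/a)/(b-a)$. The constant numerators need no linearization, and the construction of [1] gives

$$
f^l=2e^{y_0}(2-y_0-\kappa h+\ln\kappa)-\tfrac14\big(a^{-1}+0.1\big)\ln^2(b/a).
$$

At the root, $[a,b]=[0.98,1.02]$. On the child $x_1\le0.5$, it is $[0.98,1.01]$. Both linear programs are minimized at $h=1.01$. Their values are approximately $1.979545$ and $1.979488$, so the first bisection lowers the bound.

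**Example 2** (new variables remove the obstruction). Take any instance (4), and let $s$ be the largest integer power of 2 with $s\le\rho(X)$. Let $\psi_s$ be the maximum of the tangents of $1/(1+y)$ at the points of $s\mathbb Z\cap[-\frac12,\frac12]$. Put

$$u_X(x)=\sum_i\gamma_i\psi_s(\omega_i^Tx).$$

The grids are nested, so this rule is monotone. The second derivative of $1/(1+y)$ is at most 16 on the interval, so the $i$th term has error at most $2\gamma_is^2$. Since $\lambda\ge2\gamma_i$ and $p\le n$, the price is at most 1.

On $X$, the form $\omega_i^Tx$ ranges over an interval of length $O(s\sqrt n)$. Thus $O(\sqrt n)$ tangents per term suffice. With one new variable per ratio, the relaxation needs $O(n^{3/2})$ inequalities.

Table 1 compares the three settings.

*Table 1: Size needed for a fixed price τ ≥ 9 on the instances of Theorem 2.*

| Monotone | New variable for each ratio | Cuts or inequalities |
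|---|---|---|
| Not required | No | 1 |
| Required | Yes | $O(n^{3/2})$ |
| Required | No | $2^{\Theta(n)}$ |

## 5. Concluding Remarks

In the worst case, a monotone relaxation without new variables needs exponentially many cuts to stay within a constant factor of the convex separation bound. With polynomially many cuts, the best worst-case price lies between $n^{1/8-o(1)}$ and $O(\sqrt n)$. With polynomially many outcome cuts, it is $n^{1/2-o(1)}$ on the instances of Theorem 3. For arbitrary cuts, we have not determined the correct exponent of τ, which lies between 2 and 8.

The lower bounds concern rules that depend only on the objective and the box. They do not cover methods that keep cuts from ancestor nodes or use $Ax\le b$ to build their cuts, and they are not bounds on the running time of branch and bound. The constants have not been optimized.

## References

[1] Z. Wang and Y. Zhang, "A deterministic method for solving the sum of linear ratios problem," *Mathematical Problems in Engineering*, 2020.

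[2] J. Ninin, F. Messine, and P. Hansen, "A reliable affine relaxation method for global optimization," *4OR*, vol. 13, 2015.

[3] T. He, S. Liu, and M. Tawarmalani, "Convexification techniques for fractional programs," arXiv:2310.08424.

[4] O. Caprani and K. Madsen, "Mean value forms in interval analysis," *Computing*, vol. 25, 1980.

[5] J. Garloff, C. Jansson, and A. P. Smith, "Inclusion isotonicity of convex-concave extensions for polynomials based on Bernstein expansion," *Computing*, vol. 70, 2003.

[6] J. K. Scott, M. D. Stuber, and P. I. Barton, "Generalized McCormick relaxations," *Journal of Global Optimization*, vol. 51, pp. 569–606, 2011.

[7] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink, "Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions," *Mathematical Programming*, vol. 162, 2017.

[8] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," arXiv:1204.0957.

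[9] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999.

[10] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, 1989.

[11] C. S. Adjiman, S. Dallwig, C. A. Floudas, and A. Neumaier, "A global optimization method, αBB, for general twice-differentiable constrained NLPs. I," *Computers & Chemical Engineering*, vol. 22, 1998.

[12] S. Aaronson, "BQP and the polynomial hierarchy," *Proceedings of STOC*, 2010.

[13] R. Raz and A. Tal, "Oracle separation of BQP and PH," *Proceedings of STOC*, 2019.

[14] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424.

[15] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, 2008.

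[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, vol. 41, 1977.
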